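# A Short Proof That Instruments Cannot Be Tested When the Treatment Is Continuous

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl conjectured that the instrumental variable model places no constraints on the observed distribution when the treatment is continuous. Bonet sketched a proof for finite instruments and outcomes, and Gunsilius treated arbitrary ones by an iterated rearrangement of measure-preserving maps. We give an elementary proof based on the fact that independent draws from atomless distributions are distinct. In Bonet's setting, this fact yields the theorem in a few lines. For arbitrary instruments, it is enough to add a symmetry argument and the Borel–Cantelli lemma.

## 1 Introduction

Suppose that an outcome $Y$ is produced from a treatment $X$ and an unobserved disturbance $U$ by an equation $Y=h(X,U)$. An instrument is a third variable $Z$ that may influence $X$, is independent of $U$, and does not enter this equation. Since $U$ is hidden, it is not obvious that data can ever refute the claim that $Z$ is an instrument. Pearl [7] showed that they can when $X$ is discrete, and conjectured that they cannot when $X$ is continuous.

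Pearl also observed that it suffices to generate $X$ in such a way that $Z$ can be recovered from $X$ and $U$. He presented a construction of Lauritzen that does this when $X$ and $Z$ are independent, and reported that Cao had used it to settle the case of countable $Z$. We have not seen Cao's report, which [7] lists as in preparation. Bonet [2] stated the result for finite $Y$ and $Z$. He supported it with an asymptotic count of the extreme points of two polytopes and the sketch of a limiting argument. The statement for arbitrary $Y$ and $Z$ is due to Gunsilius [4]. His construction, as described in the arXiv version, starts from a function that generates $X$ and repairs its failures of injectivity. It repeatedly halves sets in the domains of $Z$, $U$ and $X$, permutes the pieces, and concludes by transfinite induction, with a further step for the atoms of $Z$.

Here we prove the general statement by sampling. We write $X$ in binary, one block of digits at a time, and attach a random label to every binary word. For each block we draw several candidates and keep the one whose label is nearest to $Z$. All candidates are equally likely to be kept, so $X$ has the correct distribution. The labels that are kept converge to $Z$, so $Z$ can be recovered. No polytopes, rearrangements or transfinite induction are involved, and atoms of $Z$ need no separate treatment.

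Choosing among independent candidates by a random score is a known device in steganography [5] and in the watermarking of generated text [1, 3]. The closest scheme we know is that of Bahri and Wieting [1], which also proceeds block by block and preserves the distribution. Our contribution is to apply the device to Pearl's conjecture, letting the blocks and the number of candidates grow so that a real number is transmitted exactly.

Section 2 defines the model. Section 3 proves Bonet's theorem, and Section 4, which does not depend on Section 3, proves the general one. Section 5 shows that the continuity hypothesis is needed and corrects two further claims made in [2].

## 2 The Model

The variables $X$, $Y$ and $Z$ take values in standard Borel spaces $\mathcal X$, $\mathcal Y$ and $\mathcal Z$. Finite sets, Euclidean spaces and all other Polish spaces are allowed. A distribution $P$ on $\mathcal X\times\mathcal Y\times\mathcal Z$ is *compatible* with the model if there are independent random variables $Z$ and $U$ and measurable functions $g$ and $h$ such that, with

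$$X=g(Z,U),\qquad Y=h(X,U), \tag{1}$$

the triple $(X,Y,Z)$ has distribution $P$. As in [2, 7], nothing else is required of $g$, $h$ or the domain of $U$. (Gunsilius states in addition that the first stage can be taken invertible in its disturbance. That refinement is not part of Pearl's conjecture or of Bonet's theorem, and we do not prove it.)

We say that the treatment is *continuous* under $P$ if the conditional distribution

$$\mu_z=P(X\in\cdot\mid Z=z)$$

has no atoms for almost every $z$. A conditional density is sufficient for this, but not necessary. When $Z$ is discrete, the condition just says that the distribution of $X$ has no atoms.

We use two textbook facts [6].

- A standard Borel space can be identified with a Borel subset of $[0,1]$ and hence, by binary expansion, with a Borel subset of $\{0,1\}^{\mathbb N}$.
- Regular conditional distributions on such spaces exist, and a draw from one can be written as a measurable function of the conditioning variables and an independent uniform variable. On $[0,1]$, the conditional quantile function does this.

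We write $\Pr$ for probabilities concerning the variables that we construct.

## 3 The Case of Discrete $Z$

Bonet's theorem is the following result with $\mathcal Y$ and $\mathcal Z$ finite.

**Theorem 1** *If $\mathcal Z$ is finite or countable and the treatment is continuous under $P$, then $P$ is compatible with the model.*

*Proof:* List the values $z$ of positive probability. For each of them, independently, draw a pair $(X_z,Y_z)$ from $P(\cdot\mid Z=z)$. Let $U$ be the list of these pairs, and draw $Z$ from its marginal independently of $U$. Put $g(z,U)=X_z$. Put $h(x,U)=Y_z$ for the first $z$ such that $X_z=x$, and give $h$ a fixed value if there is no such $z$.

The $X_z$ are independent and have no atoms, so almost surely they are all distinct. Hence (1) gives $(X,Y)=(X_Z,Y_Z)$ almost surely, and $(X,Y,Z)$ has distribution $P$. ■

## 4 The Case of Arbitrary $Z$

When $\mathcal Z$ is uncountable, we cannot make an independent draw for every $z$ in a measurable way. We use finitely many draws at a time instead.

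**Lemma 2** *Suppose that the treatment is continuous under $P$, and let $Z$ have its marginal distribution. There are a variable $U$ independent of $Z$ and measurable functions $g$ and $d$ such that $X=g(Z,U)$ has conditional distribution $\mu_Z$ given $Z$, and $Z=d(X,U)$ almost surely.*

*Proof:* We may take $\mathcal Z=[0,1]$ and $\mathcal X=\{0,1\}^{\mathbb N}$. (Values that fall outside the original spaces have probability zero and can be replaced by fixed ones.) For a finite binary word $w$, let $[w]$ be the set of sequences that begin with $w$.

Give every word $w$ a *label* $L(w)$, uniform on $[0,1]$. Let $U$ consist of the labels and of countably many further uniform variables, one for each random draw made below. All these variables are independent of one another and of $Z$.

We construct constants $0=n_0<n_1<\cdots$ and random words $W_0,W_1,\ldots$, each extending the one before, such that $W_k$ has length $n_k$ and

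$$\Pr(W_k=w\mid Z)=\mu_Z([w])\quad\text{for all words } w \text{ of length } n_k. \tag{2}$$

Let $W_0$ be the empty word. Round $k\ge1$ has three steps.

*(i)* Given the past, draw $k$ independent candidates $\xi_1,\ldots,\xi_k$ from $\mu_Z(\cdot\mid[W_{k-1}])$. By (2) for $k-1$, the conditioning set almost surely has positive mass, and each candidate has distribution $\mu_Z$ given $Z$ alone.

*(ii)* Since $\mu_Z$ has no atoms, the candidates are almost surely distinct. So the probability that their prefixes of length $n$ are all distinct tends to $1$ as $n\to\infty$. Fix a constant $n_k>n_{k-1}$ for which this probability, averaged over $Z$ as well, is at least $1-2^{-k}$. Let $w_1,\ldots,w_k$ be the prefixes of length $n_k$.

*(iii)* If these prefixes are all distinct, let $J$ be the index $j$ that minimizes $|L(w_j)-Z|$. Otherwise, draw $J$ uniformly from $\{1,\ldots,k\}$. Put $W_k=w_J$.

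To check (2), condition on $Z$ and the candidates. No label of a word of length $n_k$ was consulted before step *(iii)*. Therefore, if the prefixes are distinct, $L(w_1),\ldots,L(w_k)$ are independent and uniform. Ties then have probability zero, and $J$ is uniform by symmetry. If the prefixes are not distinct, $J$ is uniform by definition. Thus $J$ is independent of $(Z,\xi_1,\ldots,\xi_k)$. It follows that $\xi_J$, like each $\xi_j$, has distribution $\mu_Z$ given $Z$, and this gives (2).

Let $X$ be the infinite sequence that extends all the $W_k$. With fixed default choices on the null events above, every round is a measurable operation on $(Z,U)$, so $X=g(Z,U)$ for a measurable $g$. By (2), $X$ has distribution $\mu_Z$ given $Z$.

It remains to recover $Z$. For $0<\varepsilon<1$, a uniform label falls within $\varepsilon$ of any given point of $[0,1]$ with probability at least $\varepsilon$. When the prefixes are distinct, $L(W_k)$ is the nearest to $Z$ of $k$ independent labels. Hence

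$$\Pr\big(|L(W_k)-Z|>\varepsilon\big)\le 2^{-k}+(1-\varepsilon)^k .$$

These bounds have a finite sum, so $L(W_k)\to Z$ almost surely by the Borel–Cantelli lemma. We can therefore take

$$d(x,U)=\limsup_{k\to\infty}L(x_1x_2\cdots x_{n_k}).\qquad\blacksquare$$

The last step is Pearl's substitution [7, Lemma 1], which we give in full.

**Theorem 3 (Non-testability)** *Every distribution $P$ under which the treatment is continuous is compatible with the model.*

*Proof:* Take $Z$, $U$, $X=g(Z,U)$ and $d$ from Lemma 2, and let $V$ be uniform and independent of $(Z,U)$. Choose a measurable $q$ such that $q(x,z,V)$ has distribution $P(Y\in\cdot\mid X=x,Z=z)$, and put

$$Y=q\big(X,d(X,U),V\big).$$

This has the form (1) with disturbance $(U,V)$, which is independent of $Z$. Since $Y=q(X,Z,V)$ almost surely, $(X,Y,Z)$ has distribution $P$. ■

In particular, a test of the model with level $\alpha$ rejects with probability at most $\alpha$ whenever the treatment is continuous, whatever the sample size.

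## 5 The Role of Continuity

Section 4 of [2] also asserts that there are no constraints in two other cases: when $X$ is discrete with an infinite domain and $Y,Z$ are finite, and when $Y$ is continuous and $X,Z$ are finite. Neither assertion is correct.

Let $Z$ be a fair bit, and let $X$ be a real variable independent of $Z$ with $P(X=0)=2/3$. For the first case, spread the remaining mass of $X$ over all the positive integers and put $Y=Z$. For the second, place it at $1$ and let $Y$ be $Z$ plus an independent uniform variable on $(0,1)$. In either case, a representation (1) would give

$$\begin{aligned}
\Pr\big(h(0,U)<1\big)&\ge P(X=0,\,Y<1\mid Z=0)=2/3,\\
\Pr\big(h(0,U)\ge1\big)&\ge P(X=0,\,Y\ge1\mid Z=1)=2/3,
\end{aligned}$$

which is impossible. This is a violation of Pearl's instrumental inequality, in the form given by Bonet's own Theorem 8.

The same example shows that compatibility need not survive a passage to the limit, a step used in the sketch in [2]. Adding independent Gaussian noise of variance $1/n$ to $X$ gives distributions that are compatible by Theorem 1, yet they converge weakly to an incompatible one.

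Finally, for general $Z$ it is not enough that the marginal distribution of $X$ has no atoms. Let $X$ be uniform, let $Y$ be an independent fair bit, and put $Z=(X,Y)$. If $U$ is independent of $Z$, then $Y$ is independent of $(X,U)$ and cannot be a function of that pair.

## 6 Summary

A continuous treatment can carry the value of the instrument to the outcome without any change in its own conditional distribution. For discrete instruments, one independent draw per value achieves this and proves Bonet's theorem. For arbitrary instruments, it is achieved by repeatedly keeping the candidate whose random label is nearest to $Z$. Both arguments use continuity only to ensure that independent draws are distinct.
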